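\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\CRPS{{\rm CRPS}}
\def\Subst{{\rm Subst}}
\def\KL{{\rm KL}}
\def\E{{\rm E}}
\def\q{{\bf q}}
\def\z{{\bf z}}
\def\R{{\cal R}}

\title{Online Aggregation of Probability Forecasts\\
with Confidence Chosen in Hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A specialized expert comes with a confidence level which depends on an external
condition, such as the date, and fades outside the expert's domain. This confidence
profile is normally fixed before forecasting starts. We ask what it costs to choose it
afterwards: the learner must keep its discounted regret small for every expert and every
$L$-Lipschitz profile at once. Suppose that $T$ forecasts are scored by the continuous
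ranked probability score on $[a,b]$ and that the condition runs through its range $D$
times, as the date does in $D$ years. For fixed $L$ and a fixed number of experts, we
prove that the minimax regret is asymptotically $\frac{(b-a)L}{4}\ln\min\{D,\ln T\}$. For
arbitrary sequences of conditions it is $\frac{(b-a)L}{4}\ln\ln T+O(1)$, and the
aggregating algorithm with suitable initial weights attains this value. For domains with
sharp boundaries the regret is at least linear in $D$.
\end{abstract}

\section{Introduction}

Forecasts of weather or of electrical load are often issued as probability
distributions. A standard way to score a distribution function $F$ against an outcome
$y\in[a,b]$ is the continuous ranked probability score~\cite{MW76}
$$
\CRPS(F,y)=\int_a^b\bigl(F(u)-1_{u\ge y}\bigr)^2du .
$$

The forecasts of $N$ competing methods (experts) can be merged online by Vovk's
aggregating algorithm (AA)~\cite{Vov98}. V'yugin and Trunov~\cite{VT22} proved that AA
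applies to $\CRPS$ with the learning rate $\eta=\frac{2}{b-a}$. They also let each expert
$i$ have a confidence level $p_{i,t}\in[0,1]$ at step $t$, and bounded the discounted
regret:
\begin{equation}\label{vt}
\sum_{t=1}^T p_{i,t}(h_t-l_{i,t})\le\frac{\ln N}{\eta},
\end{equation}
where $h_t$ and $l_{i,t}$ are the losses of the learner and of the expert. In their
application the confidence is a function of an external condition. For a seasonal
expert it equals one during the season and falls linearly to zero over half a season on
each side. In their experiments such smooth profiles did better than binary ones.

The profiles are inputs of the algorithm, and (\ref{vt}) says nothing about any other
profile. But the date on which winter ends is a convention, and where an expert is
competent becomes clear only from the data. This suggests the question of this paper:
\emph{what is the price of choosing the confidence in hindsight?}

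Let $x_t\in[0,1]$ be the condition at step $t$. We require the sum
$\sum_t p(x_t)(h_t-l_{i,t})$ to be small for all experts $i$ and all $L$-Lipschitz
functions $p:[0,1]\to[0,1]$ simultaneously. The seasonal profiles above have $L=8$. The
answer depends on the number $D$ of passes which the conditions make through $[0,1]$.
For the date, $D$ is the number of years. For a condition such as temperature, $D$ may be
of order $T$. We show that the minimax regret is
\begin{equation}\label{answer}
(1+o(1))\,\frac{L}{2\eta}\,\ln\min\{D,\ln T\}.
\end{equation}
So over a fixed number of years the regret is bounded, however often the forecasts are
made. It grows as the logarithm of the number of years, but never faster than the
iterated logarithm of the number of forecasts. Smoothness is essential here. For
indicators of intervals in place of Lipschitz profiles, the regret is at least linear
in~$D$.

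Specialized experts go back to Freund et al.~\cite{FSSW97}, and were treated for mixable
losses by Chernov and Vovk~\cite{CV09}. Fractional confidence levels were studied by Blum
and Mansour~\cite{BM07} and Gaillard et al.~\cite{GSE14}. In these works the profiles are
given in advance. Applying (\ref{vt}) to a finite net of Lipschitz profiles gives regret
of order $\sqrt{LT}$. A better approach comes from adaptive regret, where the learner
competes on every time interval (Hazan and Seshadhri~\cite{HS09}, Adamskiy et
al.~\cite{AKCV16}). The closest work is that of Cesa-Bianchi et al.~\cite{CGLS12}, who
bound the regret for arbitrary discount sequences in terms of their total variation.
Herbster and Robinson~\cite{HR19} use intervals of a line as specialists. In our problem,
one can take all intervals of a grid of $T$ points as specialists and slice $p$ into its
level sets. This gives $O(L\ln(NT)/\eta)$, the best bound that we can derive from
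earlier work. Recent results on multi-group learning~\cite{Oko26,SCGS26} concern
independent inputs, and recent results on $\CRPS$~\cite{KVB21,Dha26} concern undiscounted
regret. To our knowledge, neither the upper nor the lower bound in (\ref{answer}) was
known.

In Section~\ref{sec-aa} we obtain the bound $\frac{L}{2\eta}\ln\ln T+O(1)$ by running AA
on binary specialists. Specialists indexed by binary words were used by Koolen et
al.~\cite{KAW12}, and priors defined through run lengths by Willems~\cite{Wil96} and by
Koolen and de Rooij~\cite{KR13}. The new step is to write a Lipschitz profile as the mean
of a random word which is close to such a prior in relative entropy. In
Section~\ref{sec-cal} we prove the bound in terms of $D$. In Section~\ref{sec-low} we show
that both bounds have the right leading constant, already for two experts.

\section{Preliminaries}

Throughout, $N\ge2$, $L\ge1$, $T\ge3L$, $1\le D\le T$ and $\eta=\frac{2}{b-a}$. A forecast
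is the distribution function of a probability measure on $[a,b]$, with atoms allowed.

\subsection{Online learning}

We consider the following game. The conditions, the experts' forecasts and the outcomes
may all be chosen by an adversary.

\medskip
\noindent{\bf Protocol 1}
{\small
\medskip\hrule\hrule\medskip
\noindent{\bf FOR} $t=1,\dots,T$
\begin{enumerate}
\item A condition $x_t\in[0,1]$ and forecasts $F_{1,t},\dots,F_{N,t}$ are announced.
\item The learner announces a forecast $F_t$.
\item An outcome $y_t\in[a,b]$ is announced. The losses are $h_t=\CRPS(F_t,y_t)$ and
$l_{i,t}=\CRPS(F_{i,t},y_t)$.
\end{enumerate}
\noindent{\bf ENDFOR}
\medskip\hrule\hrule\medskip
}

A \emph{pass} is a maximal stretch of consecutive steps along which $x_t$ does not
decrease. A \emph{profile} is a function $p:[0,1]\to[0,1]$ such that
$|p(x)-p(x')|\le L|x-x'|$. Define
$$
R_T(i,p)=\sum_{t=1}^Tp(x_t)(h_t-l_{i,t}),\qquad
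\R(T,D)=\inf\,\sup\,\max_i\,\sup_p R_T(i,p).
$$
The infimum is over the learner's strategies, which may depend on $L$, $T$ and $D$. The
first supremum is over all plays with at most $D$ passes. For $D=T$ the conditions are
unrestricted.

\subsection{Aggregating algorithm}

Given a probability vector $\q=(q_1,\dots,q_N)$, let $\Subst_t(\q)$ be the distribution
function
$$
F_t(u)=\frac12-\frac14\ln\frac{\sum_iq_ie^{-2F_{i,t}(u)^2}}
{\sum_iq_ie^{-2(1-F_{i,t}(u))^2}} .
$$
Put $z_{i,t}=\eta(h_t-l_{i,t})$, so that $|z_{i,t}|\le2$. By Theorem~2 of~\cite{VT22}
(mixability of $\CRPS$), the forecast $F_t=\Subst_t(\q)$ guarantees, for every outcome,
\begin{equation}\label{mix}
\sum_{i=1}^Nq_ie^{z_{i,t}}\le1 .
\end{equation}
Our upper bounds use only (\ref{mix}) and $|z_{i,t}|\le2$.\footnote{Hence they also hold
for the weighted average $\sum_iq_iF_{i,t}$, with $\eta=\frac{1}{2(b-a)}$.}

\subsection{Rounding of conditions}

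Divide $[0,1]$ into $T$ equal cells, numbered from left to right. Let $k_t$ be the cell
containing $x_t$, and let $p_k$ be the value of a profile $p$ at the centre of cell $k$.
Put $\delta=L/T$. Then $|p_{k+1}-p_k|\le\delta$ and $|p(x_t)-p_{k_t}|\le\delta/2$, so
\begin{equation}\label{round}
\eta R_T(i,p)\le\sum_{t=1}^Tp_{k_t}z_{i,t}+L .
\end{equation}
The sequence $(k_t)$ has no more passes than $(x_t)$. We write $J=[\alpha,\beta]$ for the
interval of cells $\alpha,\dots,\beta$, and $|J|$ for their number.

\subsection{Binary outcomes and sharp domains}\label{sec-bin}

For lower bounds we use only the outcomes $a$ and $b$, coded by $\omega=1$ and $\omega=0$
respectively. We say that an expert forecasts $f\in[0,1]$ if it gives mass $f$ to $a$ and
mass $1-f$ to $b$. Its loss is then $(b-a)(f-\omega)^2$. If $f_t$ is the average of $F_t$
over $[a,b]$, Jensen's inequality gives
\begin{equation}\label{binary}
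\eta h_t\ge2(f_t-\omega_t)^2 .
\end{equation}
A short play can be extended to $T$ steps by taking $x_t=1$ and $\omega_t=1$ and letting
all experts forecast $1$. This adds no pass and decreases no regret.

The classical bisection argument~\cite{Lit88} shows what happens with sharp boundaries.
Let expert 1 forecast $1$ and expert 2 forecast $0$. Starting from $(0,1)$, repeat the
following $D$ times. Take for $x_t$ the midpoint of the current interval, choose
$\omega_t$ with $|f_t-\omega_t|\ge\frac12$, and keep the left half if $\omega_t=1$ and the
right half otherwise. Let $x^*$ lie in the final interval. Then expert 1 has zero loss
when $x_t>x^*$, and expert 2 has zero loss when $x_t<x^*$. Hence the regret on one of
these two domains is at least $(b-a)D/8$.

\section{AA for all confidence profiles}\label{sec-aa}

A word $\sigma\in\{0,1\}^T$ describes a sharp domain, namely the union of the cells $k$
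with $\sigma_k=1$. We have just seen that the learner cannot have small regret on every
such domain. But $R_T(i,p)$ is linear in $p$, and a smooth profile is an average of many
words. It is enough to have small regret on average over them.

A \emph{run} of $\sigma$ is a maximal interval of cells on which $\sigma$ is constant. If
$\sigma$ has $m$ switches, let $J_1,\dots,J_{m+1}$ be its runs from left to right. Define
a probability distribution on words by
$$
\pi(\sigma)=\frac1W\prod_{j=1}^m u(|J_j|),\qquad
u(\ell)=\delta+\frac{1}{\kappa\ell},\qquad \kappa=4\ln\frac TL,
$$
where $W$ is the normalizing constant. The second term of $u$ spreads weight evenly over
the scales of length. The algorithm below is AA for the specialists $(i,\sigma)$, where
$(i,\sigma)$ follows expert $i$ when $\sigma_{k_t}=1$ and sleeps otherwise.

\medskip
\noindent{\bf Algorithm 1}
{\small
\medskip\hrule\hrule\medskip
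\noindent Put $w_1(i,\sigma)=\pi(\sigma)/N$ for all $i$ and $\sigma$.

\smallskip
\noindent{\bf FOR} $t=1,\dots,T$
\begin{enumerate}
\item Read $x_t$ and the experts' forecasts, and find the cell $k_t$.
\item Announce $F_t=\Subst_t(\q_t)$, where $q_{i,t}$ is proportional to
$\sum_{\sigma:\,\sigma_{k_t}=1}w_t(i,\sigma)$.
\item Read $y_t$ and put $w_{t+1}(i,\sigma)=w_t(i,\sigma)\exp(\sigma_{k_t}z_{i,t})$.
\end{enumerate}
\noindent{\bf ENDFOR}
\medskip\hrule\hrule\medskip
}

The weights are products over runs. Therefore $\q_t$ can be computed in $O(NT^2)$
operations by forward and backward recursions over the ends of the runs.

\begin{theorem}\label{th-1}
For every sequence of conditions, every expert $i$ and every profile $p$, Algorithm~1
guarantees
$$
\eta R_T(i,p)\le\frac L2\ln\ln\frac TL+\ln N+9L .
$$
\end{theorem}
{\it Proof}. By (\ref{mix}), the total weight of the pairs $(i,\sigma)$ does not
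increase. Hence $\sum_\sigma\pi(\sigma)\exp(\sum_t\sigma_{k_t}z_{i,t})\le N$ for each $i$.
Let $\mu$ be any distribution on words such that $\mu\{\sigma_k=1\}=p_k$ for all $k$.
By Jensen's inequality,
\begin{equation}\label{pac}
\sum_tp_{k_t}z_{i,t}\le\ln N+\KL(\mu\|\pi),\qquad
\KL(\mu\|\pi)=\E_\mu\ln\frac{\mu(\sigma)}{\pi(\sigma)} .
\end{equation}
We choose $\mu$ by the following lemma, which is proved in Appendix~\ref{app-1}. Put
$P_k(1)=p_k$ and $P_k(0)=1-p_k$. Call an interval of cells \emph{inner} if it contains
neither $1$ nor $T$.

\begin{lemma}\label{lem-runs}
If $p_1,\dots,p_T\in[0,1]$ and $|p_{k+1}-p_k|\le\delta$, then there is a distribution
$\mu$ on words with the following properties.
\begin{itemize}
\item[(a)] $\mu\{\sigma_k=s\}=P_k(s)$ and
$\mu\{\sigma_k=s,\ \sigma_{k+1}\ne s\}=(P_k(s)-P_{k+1}(s))_+$. In particular, the
expected number of switches is at most $L$.
\item[(b)] If $\mu(\sigma)>0$ and $\sigma$ has runs $J_1,\dots,J_{m+1}$, then
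$$
\mu(\sigma)\le P_1(\sigma_1)\prod_{j=1}^m\frac{\delta}{Q_j},\quad\mbox{where }
Q_j=\max_{k\in J_j}P_k(\sigma_k).
$$
\item[(c)] Let $\nu(J)$ be the probability that $J$ is a run of ones. Then
$$
\sum_{J\ {\rm inner}}\nu(J)\le\frac L2,\qquad
\sum_{J\ {\rm inner}}\nu(J)^2|J|\le\delta L .
$$
\end{itemize}
\end{lemma}

We first bound $W$. Since $T\ge3L$,
$$
\sum_{\ell\ge1}u(\ell)e^{-4\delta\ell}
=\frac{\delta}{e^{4\delta}-1}+\frac1\kappa\ln\Bigl(1+\frac1{e^{4\delta}-1}\Bigr)
\le\frac14+\frac1\kappa\ln\Bigl(1+\frac T{4L}\Bigr)\le\frac12 .
$$
A word is determined by $\sigma_1$ and the lengths $|J_1|,\dots,|J_m|$, whose sum is less
than $T$. Therefore $W\le2e^{4\delta T}\sum_{m\ge0}2^{-m}=4e^{4L}$.

Let $\mu(\sigma)>0$. We have $P_1(\sigma_1)\le Q_1\le1$ and $u\ge\delta$, so (b) gives
\begin{equation}\label{ratio}
\ln\frac{\mu(\sigma)}{\pi(\sigma)}\le\ln W+\sum_{j=2}^m\ln\frac{\delta}{Q_j\,u(|J_j|)} .
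\end{equation}
Call the run $J_j$ \emph{light} if $Q_j<\frac12$. A run which is not light contributes at
most $\ln2$ to the sum. A light run contributes at most
$$
\ln\frac{\kappa\delta|J_j|}{Q_j}\le\ln2+\ln\frac\kappa2+\frac{\delta|J_j|}{Q_j} .
$$

Two adjacent runs cannot both be light. Indeed, if $\sigma_k=s\ne\sigma_{k+1}$, then
$P_k(s)>P_{k+1}(s)$ by (a), that is, $P_k(s)+P_{k+1}(1-s)>1$. So at most $m/2$ of the runs
$J_2,\dots,J_m$ are light. Moreover,
$$
\E_\mu\sum_{J_j\ {\rm light}}\frac{|J_j|}{Q_j}\le
\sum_{k=1}^T\E_\mu\frac{1_{P_k(\sigma_k)<1/2}}{P_k(\sigma_k)}\le T,
$$
because for each $k$ at most one $s$ has $P_k(s)<\frac12$. Since $\E_\mu m\le L$ and
$\kappa>2$, we get
$$
\KL(\mu\|\pi)\le\ln4+4L+L\ln2+\frac L2\ln\frac\kappa2+L\le\frac L2\ln\ln\frac TL+8L .
$$
Combining this with (\ref{round}) and (\ref{pac}) proves the theorem. $\Box$

\medskip
For unimodal profiles, such as trapezoids with arbitrary endpoints, the same algorithm has
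a time-independent bound. By (a), the sum in (\ref{ratio}) is then empty unless $\sigma$
has the form $0\dots01\dots10\dots0$ and its run of ones covers the mode. This event has
probability at most $Q=\max_kp_k$, and on it the sum is at most $\ln(1/Q)$. Hence
$\KL(\mu\|\pi)\le\ln W+1/e$ and $\eta R_T(i,p)\le\ln N+7L$.

\section{Aggregation under calendar conditions}\label{sec-cal}

The term $\ln\ln T$ in Theorem~\ref{th-1} is the price of choosing among $\ln T$ scales of
length. We now show that a single pass makes only a few scales relevant at a typical
point. As a result, $\ln T$ can be replaced by the number of passes.

\begin{theorem}\label{th-2}
Let $\Lambda=\ln(4ND)$. For every $T$,
$$
\eta\R(T,D)\le\frac L2\Lambda+L\ln\Lambda+2\ln N+36L .
$$
\end{theorem}
{\it Proof}. In this proof the passes are those of the sequence $(k_t)$. Put
$$
U=\max_i\sup_p\sum_{t=1}^Tp_{k_t}z_{i,t}.
$$
We first reduce the problem to a stochastic one. A \emph{random play} is a sequence of
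cells $k_t$ and vectors $\z_t\in[-2,2]^N$, $t\le T$, defined on a finite probability
space, such that $k_t$ is determined by $\z_1,\dots,\z_{t-1}$, there are at most $D$
passes, and
$$
\E_{t-1}e^{z_{i,t}}\le1\quad\mbox{for all $i$ and $t$}.
$$
Here $\E_{t-1}$ is the conditional expectation given $\z_1,\dots,\z_{t-1}$. The next lemma
is a form of the usual minimax duality (cf.~\cite{AABR09}). It is proved in
Appendix~\ref{app-2}.

\begin{lemma}\label{lem-dual}
If $\E U\le B$ for every random play, then the learner can guarantee $U\le B$ in every
play of Protocol~1 with at most $D$ passes.
\end{lemma}

Fix a random play. Put $\theta=1/\Lambda<\frac12$, $\varepsilon=(ND)^{-2}$, and
$$
v_{i,t}=-\ln\E_{t-1}e^{z_{i,t}/2}\ge0,\qquad
\tilde z_{i,t}=(1-\theta)z_{i,t}+2\theta v_{i,t} .
$$
The number $v_{i,t}$ is determined by $\z_1,\dots,\z_{t-1}$. By H\"older's inequality,
$$
\E_{t-1}e^{(1-\theta)z_{i,t}}\le
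\bigl(\E_{t-1}e^{z_{i,t}/2}\bigr)^{2\theta}\bigl(\E_{t-1}e^{z_{i,t}}\bigr)^{1-2\theta},
$$
and so $\E_{t-1}e^{\tilde z_{i,t}}\le1$.

For an interval of cells $J$ and $1\le j\le D$, let $S_{ij}(J)$, $V_{ij}(J)$ and
$\tilde S_{ij}(J)$ be the sums of $z_{i,t}$, $v_{i,t}$ and $\tilde z_{i,t}$ over the steps
of the $j$th pass with $k_t\in J$. Passes which do not occur are empty. Put
$S_i(J)=\sum_jS_{ij}(J)$. For a profile $p$, take $\nu$ from Lemma~\ref{lem-runs}. Since
$\sum_{J\ni k}\nu(J)=p_k$,
\begin{equation}\label{split}
\sum_tp_{k_t}z_{i,t}=\sum_J\nu(J)S_i(J) .
\end{equation}
We will bound this sum by a random variable which depends on neither $i$ nor $p$.

\medskip
\noindent{\it Step 1: a single pass.} Define
\begin{align*}
Y_{ij}(\alpha)&=\max\bigl(\{0\}\cup
\{S_{ij}([\alpha,\beta]):\ \beta\ge\alpha,\ V_{ij}([\alpha,\beta])\le\varepsilon\}\bigr),\\
Z_{ij}(\alpha)&=\max\bigl(\{0\}\cup\{\tilde S_{ij}([\alpha,\beta]):\ \beta\ge\alpha\}\bigr).
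\end{align*}
Within a pass the cells are visited from left to right, so these maxima over $\beta$ are
bounded by maxima over time. In Appendix~\ref{app-3} we deduce the following estimates.

\begin{lemma}\label{lem-pass}
$\E Y_{ij}(\alpha)\le6\sqrt\varepsilon$ and $\E e^{(1-\theta)Z_{ij}(\alpha)}\le\Lambda$.
\end{lemma}

In particular, $Y(\alpha)=\sum_{i,j}Y_{ij}(\alpha)$ satisfies $\E Y(\alpha)\le6$.

\medskip
\noindent{\it Step 2: the scale selected by a pass.} For $J=[\alpha,\beta]$ with
$V_{ij}(J)>\varepsilon$, let $\ell_{ij}(\alpha)\le|J|$ be the least length of an interval
which starts at $\alpha$ and has this property. Put
$$
u_{ij}(J)=\frac{\theta}{12|J|}\Bigl(\frac{\ell_{ij}(\alpha)}{|J|}\Bigr)^{\theta/6} .
$$
If $V_{ij}(J)\le\varepsilon$, put $u_{ij}(J)=0$. Comparison with an integral gives
\begin{equation}\label{usum}
\sum_\beta u_{ij}([\alpha,\beta])\le\frac\theta{12}\Bigl(1+\frac6\theta\Bigr)\le1 .
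\end{equation}
The next lemma says that, for most $\alpha$, an interval can be much longer than
$\ell_{ij}(\alpha)$ only if $V_{ij}(J)/\varepsilon$ is large. It holds for every
realization of the play and is proved in Appendix~\ref{app-4}.

\begin{lemma}\label{lem-scale}
There are numbers $\Gamma_{ij}(\alpha)>0$ with $\sum_\alpha\Gamma_{ij}(\alpha)\le2T$ such
that, for every $J=[\alpha,\beta]$ with $V_{ij}(J)>\varepsilon$,
$$
\frac{|J|}{\ell_{ij}(\alpha)}\le\Gamma_{ij}(\alpha)^2
\Bigl(\frac{2V_{ij}(J)}{\varepsilon}\Bigr)^6 .
$$
\end{lemma}

Put $G(\alpha)=\frac1{2ND}\sum_{i,j}\Gamma_{ij}(\alpha)$, so that
$\sum_\alpha G(\alpha)\le T$. We have $\ln\Gamma_{ij}(\alpha)\le\Lambda+G(\alpha)$,
$\ln(2/\varepsilon)\le2\Lambda$ and $\ln V_{ij}(J)\le V_{ij}(J)$. Hence, whenever
$V_{ij}(J)>\varepsilon$,
\begin{equation}\label{ulow}
-\ln u_{ij}(J)\le\ln(12\Lambda|J|)+\frac73+G(\alpha)+\theta V_{ij}(J) .
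\end{equation}

For $J=[\alpha,\beta]$ put $X_{ij}(J)=Z_{ij}(\alpha)+\sum_{j'>j}\tilde S_{ij'}(J)$, and let
$$
C=\frac{\delta}{ND\Lambda}\sum_{i,j,J}u_{ij}(J)\,e^{(1-\theta)X_{ij}(J)} .
$$
The end of the $j$th pass is a stopping time, at which $u_{ij}(J)$ and $Z_{ij}(\alpha)$ are
known. Given the past at that time, the factor
$\exp\bigl((1-\theta)\sum_{j'>j}\tilde S_{ij'}(J)\bigr)$ has expectation at most one, by
$\E_{t-1}e^{\tilde z_{i,t}}\le1$ and Jensen's inequality. Thus (\ref{usum}) and
Lemma~\ref{lem-pass} give $\E C\le\delta T=L$.

\medskip
\noindent{\it Step 3: inner intervals.} Fix a realization of the play, an expert $i$ and a
profile $p$. Let $J=[\alpha,\beta]$ be inner, with $\nu(J)>0$. If
$V_{ij}(J)\le\varepsilon$ for all $j$, then $S_i(J)\le Y(\alpha)$. Otherwise, let $j$ be the
first pass with $V_{ij}(J)>\varepsilon$. The earlier passes contribute at most $Y(\alpha)$
to $S_i(J)$, and
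$$
(1-\theta)\sum_{j'\ge j}S_{ij'}(J)\le X_{ij}(J)-2\theta V_{ij}(J).
$$
Since $2(1-\theta)\ge1$, it follows that
\begin{equation}\label{SJ}
S_i(J)\le Y(\alpha)+\frac{(1-\theta)X_{ij}(J)-\theta V_{ij}(J)}{(1-\theta)^2} .
\end{equation}
Apply the inequality $\xi\le e^\xi$ to
$\xi=(1-\theta)X_{ij}(J)+\ln\frac{\delta u_{ij}(J)}{ND\Lambda\nu(J)}$, and then use
(\ref{ulow}). This shows that the numerator in (\ref{SJ}) is at most
$$
\frac{\delta u_{ij}(J)e^{(1-\theta)X_{ij}(J)}}{ND\Lambda\,\nu(J)}
+(\Lambda+2\ln\Lambda+4)+\frac{\nu(J)|J|}{\delta}+G(\alpha).
$$
Here we used $\ln(12ND\Lambda^2)+\frac73\le\Lambda+2\ln\Lambda+4$ and
$\ln\frac{\nu(J)|J|}{\delta}\le\frac{\nu(J)|J|}{\delta}$. All four terms are nonnegative.

Multiply by $\nu(J)$ and sum over $J$. By Lemma~\ref{lem-runs}(a),
$\sum_\beta\nu([\alpha,\beta])\le\delta$ for $\alpha>1$. Together with
Lemma~\ref{lem-runs}(c), this gives
$$
\sum_{J\ {\rm inner}}\nu(J)S_i(J)\le\delta\sum_\alpha Y(\alpha)
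+\frac{C+\frac L2\Lambda+L\ln\Lambda+4L}{(1-\theta)^2} .
$$
The right-hand side depends on neither $i$ nor $p$. We have
$(1-\theta)^{-2}\le1+6\theta\le4$ and $\ln\Lambda\le\Lambda/2$. So its expectation is at most
\begin{equation}\label{inner}
6L+\Bigl(\frac L2\Lambda+L\ln\Lambda+6L\Bigr)+20L=\frac L2\Lambda+L\ln\Lambda+32L .
\end{equation}

\medskip
\noindent{\it Step 4: the remaining intervals.} Put $c(J)=1$ for $J=[1,T]$ and
$c(J)=\delta$ for the other intervals which are not inner. Over these intervals,
$\nu(J)\le c(J)$, $\sum\nu(J)\le2$ and $\sum c(J)\le1+2L\le3L$. Since
$S\le\ln N+e^S/N$ for every real $S$,
$$
\sum_{J\ {\rm not\ inner}}\nu(J)S_i(J)\le2\ln N+
\frac1N\sum_{i'=1}^N\ \sum_{J\ {\rm not\ inner}}c(J)e^{S_{i'}(J)} .
$$
As $\E e^{S_{i'}(J)}\le1$, the expectation of the right-hand side is at most $2\ln N+3L$.
Adding (\ref{inner}) and using (\ref{split}), we obtain
$$
\E U\le\frac L2\Lambda+L\ln\Lambda+2\ln N+35L .
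$$
The theorem follows from Lemma~\ref{lem-dual} and (\ref{round}). $\Box$

\section{Lower bound}\label{sec-low}

The adversary uses two experts. The first forecasts the true conditional probability, and
this forces the learner to stay close to it. The second bets on a rare event in each cell
of a partition of $[0,1]$. Where the event occurs, the profile chosen in hindsight has a
low triangular bump. Where it does not, the cell is halved and the bet is repeated in the
next pass. The lost bets lie at zeros of the profile, so they do not count. Each bet is
decided by tosses of a nearly fair coin, a standard device in lower bounds for the square
loss (cf.~\cite{HKW98}).

\begin{theorem}\label{th-3}
For every $N\ge2$,
$$
\eta\R(T,D)\ge\frac L2\ln\min\Bigl\{D,\ln\frac TL\Bigr\}-3L .
$$
\end{theorem}
{\it Proof}. Let $B=\min\{D,\ln(T/L)\}$. If $B<6$, the claimed bound is negative, while
$\R(T,D)\ge0$. Otherwise put $K=\lfloor B/3\rfloor\ge2$ and
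$f_\pm=\frac12\pm\frac1{2K}$.

A \emph{trial} with parameter $\rho$ at a point $x$ consists of $K^3$ steps with $x_t=x$.
A hidden sign is drawn, which is $+$ with probability $\rho$. Given the sign $\pm$, the
outcomes $\omega_t$ are independent with mean $f_\pm$. Expert 2 forecasts $f_+$. All the
other experts forecast the conditional mean $g_t$ of $\omega_t$ given the earlier outcomes
of the trial. Let $\E_+$ denote the expectation given the sign $+$. The following estimate
is proved in Appendix~\ref{app-5}.

\begin{lemma}\label{lem-trial}
In a trial with $\rho\ge1/K$,
$$
2\,\E_+\sum_t(f_+-g_t)^2\ge(1-K^{-2})\Bigl(\ln\frac1\rho-1\Bigr).
$$
\end{lemma}

Divide $[0,1]$ into $\lceil LK^2\rceil$ equal cells and call them \emph{active}. In pass
$j=1,\dots,K$, go through the active cells from left to right. At the midpoint of each,
run a new independent trial with parameter $\rho_j=1/(K-j+1)$. If the sign is $+$, the cell
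becomes \emph{final}. Otherwise its two halves are active in the next pass.

There are at most $K\le D$ passes and at most $2^{K+1}K^5L\le e^{3K}L\le T$ steps. We extend
the play to $T$ steps as in Section~\ref{sec-bin}. The sums over $t$ below run over the
steps of the trials.

Since $\rho_K=1$, the final cells partition $[0,1]$. The expected total length of the cells
which become final in pass $j$ is $\rho_j\prod_{j'<j}(1-\rho_{j'})=1/K$.

Let $p(x)$ be $L$ times the distance from $x$ to the nearest endpoint of a final cell. For
a step $t$ of the trial in a cell $I$, put $d_t=L|I|/2\le K^{-2}$, where $|I|$ is the length
of $I$. Let $s_t=1$ if the sign of this trial is $+$, and $s_t=0$ otherwise. The midpoint
of a halved cell is an endpoint of a final cell. Therefore $p$ is a profile and
$p(x_t)=s_td_t$.

Fix a strategy of the learner, and let $R^*$ be the supremum of its regret over all
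experts, profiles and plays with at most $D$ passes. Its average forecast $f_t$ is
determined by the earlier outcomes and the signs of the completed trials. Let $\bf1$ be
the constant profile. By (\ref{binary}),
$$
\eta\,\E R_T(1,{\bf1})\ge2\,\E\sum_t(f_t-g_t)^2,\qquad
\eta\,\E R_T(2,p)\ge2\,\E\sum_ts_td_t(f_t-f_+)^2 .
$$
For the first inequality we condition on the past, and for the second also on the sign of
the current trial. Divide the first inequality by $K$ and add the second. Since
$1/K\ge Ks_td_t$,
\begin{align*}
\frac{K+1}K\,\eta R^*&\ge2\,\E\sum_ts_td_t\bigl[(f_t-f_+)^2+K(f_t-g_t)^2\bigr]\\
&\ge\frac K{K+1}\cdot2\,\E\sum_ts_td_t(f_+-g_t)^2 ,
\end{align*}
where the last step is minimization over $f_t$. Now apply Lemma~\ref{lem-trial} to each
trial, conditionally on the play before it. Using $\ln K!\ge K\ln K-K$, we get
\begin{align*}
\eta R^*&\ge\Bigl(\frac K{K+1}\Bigr)^2(1-K^{-2})\,\frac L2
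\sum_{j=1}^K\frac1K\Bigl(\ln\frac1{\rho_j}-1\Bigr)\\
&\ge\frac{K-1}{K+1}\cdot\frac L2(\ln K-2)\ge\frac L2(\ln K-3).
\end{align*}
Since $K\ge B/6$ and $\ln6<3$, the theorem follows. $\Box$

\medskip
The three theorems together give the answer (\ref{answer}).\footnote{Both profiles used
in the lower bound satisfy $p(0)=p(1)$. So the answer is the same if the calendar is a
circle.}

\begin{corollary}
Fix $N\ge2$, $L\ge1$ and $[a,b]$, and let $M=\min\{D,\ln T\}\to\infty$. Then
$$
\R(T,D)=\frac{(b-a)L}4\,\ln M+O(\ln\ln M).
$$
If $D\ge\ln T$, and in particular for unrestricted conditions,
$$
\R(T,D)=\frac{(b-a)L}4\,\ln\ln T+O(1).
$$
\end{corollary}

\section{Conclusion}

We have determined the leading term of the price of choosing the experts' confidence in
hindsight. For Lipschitz profiles it is logarithmic in the number of passes through the
calendar and at most doubly logarithmic in the number of forecasts. For sharp domains the
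price is at least linear in the number of passes. This is a provable advantage of smooth
confidence levels, different from the empirical one observed in~\cite{VT22}. The paper is
theoretical, and we have not tested the methods on data.

Several questions remain. The strategy of Theorem~\ref{th-2} is defined by backward
induction, and we do not know an efficient version of it. We also do not know whether the
term $L\ln\Lambda$ in that theorem is necessary, and we have not optimized its dependence
on $N$. Finally, both strategies use $L$ and $T$ as inputs.

\appendix

\section{Auxiliary results}

\subsection{Proof of Lemma~\ref{lem-runs}}\label{app-1}

Let $\mu$ be the law of the Markov chain which starts from the distribution $P_1$ and, when
in state $s$ at cell $k$, stays in this state with probability
$\min\{1,P_{k+1}(s)/P_k(s)\}$. This is the usual maximal coupling of consecutive marginals.
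If $\sigma_k$ has the law $P_k$, then a switch from $s$ has probability
$(P_k(s)-P_{k+1}(s))_+$, and
$$
\mu\{\sigma_{k+1}=s\}=\min\{P_k(s),P_{k+1}(s)\}+(P_{k+1}(s)-P_k(s))_+=P_{k+1}(s).
$$
The expected number of switches is $\sum_k|p_{k+1}-p_k|\le L$. This proves (a).

Let $\alpha\le\gamma\le\beta<T$. Given $\sigma_\alpha=s$, consider the probability that the
chain stays in $s$ up to $\beta$ and then switches. If it is positive, it equals
\begin{equation}\label{run}
\frac{P_\beta(s)-P_{\beta+1}(s)}{P_\beta(s)}
\prod_{k=\alpha}^{\beta-1}\min\Bigl\{1,\frac{P_{k+1}(s)}{P_k(s)}\Bigr\}
\le\frac{\delta}{P_\beta(s)}\cdot\frac{P_\beta(s)}{P_\gamma(s)}
=\frac\delta{P_\gamma(s)} .
\end{equation}
Here the factors with $k<\gamma$ are bounded by one, and the others by the ratios, which
telescope. Choosing the best $\gamma$ in each run and multiplying gives (b).

Each inner run of ones accounts for two switches, which gives the first inequality of (c).
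Let $J$ be inner with $\nu(J)>0$. By (a) and (\ref{run}), $\nu(J)\le\delta^2/p_k$ for all
$k\in J$. Therefore
$$
\sum_{J\ {\rm inner}}\nu(J)^2|J|\le\delta^2\sum_{k:\,p_k>0}\frac1{p_k}\sum_{J\ni k}\nu(J)
\le\delta^2T=\delta L.\quad\Box
$$

\subsection{Proof of Lemma~\ref{lem-dual}}\label{app-2}

We define functions $U_t$ of the histories $(k_1,\z_1,\dots,k_t,\z_t)$ by backward
induction, starting from $U_T=U$. Let $\chi$ be a history of length $t-1$, and let $k$ be a
cell which keeps the number of passes at most $D$. For ${\bf r}\in\mathbb R^N$ put
$$
\varphi_{\chi,k}({\bf r})=\sup\bigl\{\E U_t(\chi,k,\z):\
\E e^{z_i}\le1+r_i\mbox{ for all }i\bigr\},
$$
where the supremum is over the finitely supported laws of $\z$ on $[-2,2]^N$. Put
$U_{t-1}(\chi)=\max_k\varphi_{\chi,k}({\bf0})$. All $U_t$ take values in $[0,2T]$. Choosing
optimal cells and nearly optimal laws step by step produces random plays with $\E U$
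arbitrarily close to $U_0$. Hence $U_0\le B$.

The function $\varphi_{\chi,k}$ is concave, nondecreasing and finite near $\bf0$. So it has
a supergradient $(\lambda_1,\dots,\lambda_N)$ at $\bf0$ with all $\lambda_i\ge0$. Taking for
the law a point mass, we get, for every $\z\in[-2,2]^N$,
$$
U_t(\chi,k,\z)\le U_{t-1}(\chi)+\sum_i\lambda_i(e^{z_i}-1).
$$
After seeing $k_t=k$, let the learner announce $\Subst_t(\q)$ with $q_i$ proportional to
$\lambda_i$, or with any $\q$ if all $\lambda_i=0$. By (\ref{mix}), the last sum is at most
zero. Thus $U_t$ does not increase along the play, and $U\le U_0\le B$. $\Box$

\subsection{Proof of Lemma~\ref{lem-pass}}\label{app-3}

Select the steps $t$ of the $j$th pass with $k_t\ge\alpha$. Whether $t$ is selected is
determined by $\z_1,\dots,\z_{t-1}$. For each $\beta$, the selected steps with
$k_t\le\beta$ form an initial segment of the selected steps.

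The exponentials of the partial sums of $\tilde z_{i,t}$ over the selected steps form a
nonnegative supermartingale starting from one. By Ville's inequality,
$\Pr\{Z_{ij}(\alpha)\ge r\}\le e^{-r}$ for $r>0$. Hence
$$
\E e^{(1-\theta)Z_{ij}(\alpha)}\le1+\int_0^\infty(1-\theta)e^{-\theta r}dr=\frac1\theta=\Lambda .
$$

Now stop selecting just before the sum of $v_{i,t}$ over the selected steps would exceed
$\varepsilon$. This rule is still predictable. Let $A_t$ and $B_t\le\varepsilon$ be the
partial sums of $z_{i,t}$ and $v_{i,t}$ over the selected steps. Then $e^{A_t}$ is a
supermartingale and $e^{A_t/2+B_t}$ is a martingale, both starting from one. Let $\tau$ be
the first $t$ with $A_t\ge r$, or $T$ if there is none. We have
$$
\frac{r^2}4\Pr\{Y_{ij}(\alpha)\ge r\}\le\E(e^{A_\tau/2}-1)^2\le2-2e^{-\varepsilon}
\le2\varepsilon .
$$
Therefore
$\E Y_{ij}(\alpha)\le\int_0^\infty\min\{1,8\varepsilon/r^2\}\,dr=2\sqrt{8\varepsilon}
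\le6\sqrt\varepsilon$. $\Box$

\subsection{Proof of Lemma~\ref{lem-scale}}\label{app-4}

We omit the indices $i,j$. Assign the cell $k$ to the block with number
$n(k)=\lfloor V([1,k-1])/\varepsilon\rfloor$, where $V(\emptyset)=0$. The blocks are
intervals, possibly empty. Let $d(\alpha)$ be the number of cells $k\ge\alpha$ in the block
of $\alpha$. For an integer $r\ge2$, let $b_r(\alpha)$ be the total size of the blocks with
numbers $n(\alpha),\dots,n(\alpha)+r$.

If $\beta+1$ lies in the block of $\alpha$, then $V([\alpha,\beta])<\varepsilon$. Hence
$\ell(\alpha)\ge d(\alpha)$. If $V([\alpha,\beta])\le r\varepsilon$, then
$n(\beta)\le n(\alpha)+r$, and hence $|[\alpha,\beta]|\le b_r(\alpha)$.

On a block of size $m$, the function $b_r$ is a constant which is at least $m$, and $d$
takes the values $1,\dots,m$. So the sum of $\sqrt{b_r/d}$ over the block is at most
$2\sqrt{b_rm}\le2b_r$. Each cell is counted in $b_r$ for at most $r+1$ blocks. Therefore
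$\sum_\alpha\sqrt{b_r(\alpha)/d(\alpha)}\le2(r+1)T$. Define
$$
\Gamma(\alpha)=\sum_{r\ge2}r^{-3}\sqrt{b_r(\alpha)/d(\alpha)} .
$$
Since $\sum_{r\ge2}(r+1)/r^3<1$, we have $\sum_\alpha\Gamma(\alpha)\le2T$.

If $J=[\alpha,\beta]$ and $V(J)>\varepsilon$, take $r=\lceil V(J)/\varepsilon\rceil$. Then
$2\le r\le2V(J)/\varepsilon$ and
$|J|/\ell(\alpha)\le b_r(\alpha)/d(\alpha)\le\Gamma(\alpha)^2r^6$. $\Box$

\subsection{Proof of Lemma~\ref{lem-trial}}\label{app-5}

Let $\Pi_\pm$ be the laws of the outcomes of the trial given the sign, and let
$\Pi=\rho\Pi_++(1-\rho)\Pi_-$. Since $\ln(1+\xi)\le\sqrt\xi$ for $\xi\ge0$,
$$
\KL(\Pi_+\|\Pi)\ge\ln\frac1\rho-\E_+\sqrt{\frac{\Pi_-}{\rho\,\Pi_+}}
=\ln\frac1\rho-\frac{(1-K^{-2})^{K^3/2}}{\sqrt\rho} .
$$
The last fraction is at most $\sqrt Ke^{-K/2}\le1$.

By the chain rule, $\KL(\Pi_+\|\Pi)=\E_+\sum_t{\rm kl}(f_+,g_t)$, where ${\rm kl}(f,g)$ is
the relative entropy of the Bernoulli laws with means $f$ and $g$. This function and its
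derivative in $f$ vanish at $f=g$. Its second derivative $\frac1{f(1-f)}$ is at most
$4/(1-K^{-2})$ on $[f_-,f_+]$, and this interval contains $g_t$. Hence
${\rm kl}(f_+,g_t)\le2(f_+-g_t)^2/(1-K^{-2})$, and the lemma follows. $\Box$

\end{document}
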